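# What the Knapsack Polytope Reveals About the Fixed-Charge Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Souli convert valid inequalities for a knapsack polytope $K$ into valid inequalities for the associated fixed-charge polytope $P$. We ask whether $P$ must be easy to describe when $K$ is. Suppose that there are $n$ arcs, and that $K$ is described by the knapsack constraint and inequalities with integer coefficients of absolute value at most $\Delta$. We show that $P$ then has an extended formulation of size $O(n^5\Delta)$, however large the capacities are. If $K$ is described by $m$ arbitrary inequalities, size $O(n^3m)$ suffices. The facial structure of $P$ behaves quite differently. Even when $K$ is defined by a cardinality constraint, the labelled face lattice of $P$ can force a capacity to be irrational, or, for integer data, doubly exponential in $n^{1/3}$.

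**Keywords:** polyhedral combinatorics; extended formulations; knapsack polytope; fixed-charge problems

## 1 Introduction

Many of the cutting planes used in mixed 0-1 programming come from knapsack or fixed-charge relaxations. Let $N=\{1,\dots,n\}$ be a set of arcs, and let $d$ and the capacities $u_1,\dots,u_n$ be positive integers. We write $u(S)$ for $\sum_{j\in S}u_j$, and similarly for other vectors. Throughout, $P$ denotes the *fixed-charge polytope*, that is, the convex hull of the solutions $(x,y)\in\mathbb R^n_+\times\{0,1\}^n$ of

$$x(N)\le d, \tag{1}$$

$$x_j\le u_jy_j\qquad (j\in N). \tag{2}$$

We assume that $u(N)>d$, since otherwise (1) is redundant. Setting (1) to equality and projecting onto the $y$ variables gives the *knapsack polytope*

$$K=\operatorname{conv}\{y\in\{0,1\}^n : u^Ty\ge d\}.$$

Letchford & Souli [17] showed how to 'rotate' valid inequalities for $K$ and its coordinate faces, so as to obtain valid inequalities for $P$. The attraction of this idea is that knapsack polytopes are comparatively well understood. On the other hand, $K$ records only which sets of arcs have capacity at least $d$, whereas $P$ depends on the capacities themselves. This raises a basic question: *if $K$ is easy to describe, must $P$ be easy to describe as well?*

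We give two answers. The first is positive. If $K$ has few facets, or if its facets other than the knapsack constraint have small integer coefficients, then $P$ has a compact extended formulation, and one can optimise over it in strongly polynomial time (Theorem 1). Here 'few' and 'small' mean polynomially bounded in $n$, and the capacities are unrestricted. The result applies, for instance, whenever the knapsack constraint, the bounds and the extended cover inequalities describe $K$. As far as we know, it is new even as a statement about $K$. It implies that a knapsack polytope with exponential extension complexity must have a facet with exponentially large coefficients. The analogous statement for general 0-1 polytopes is false.

The second answer is negative. Even when $K$ is defined by a cardinality constraint, the face lattice of $P$, with its vertices labelled in the natural way, can encode any system of integer polynomial equations that has a real solution (Theorem 2). It follows that comparisons between sums of capacities, such as those behind covers and flow covers, cannot determine which sets of vertices form facets of $P$.

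Section 2 reviews the relevant literature. Section 3 proves the result on extended formulations, and Section 4 proves the result on face lattices. Some open questions are given in Section 5.

## 2 Literature Review

The four subsections below deal with knapsack polytopes, the fixed-charge polytope, extended formulations and universality.

### 2.1 Knapsack polytope

In the variables $\bar y_j=1-y_j$, the knapsack constraint reads $u^T\bar y\le u(N)-d$. A set $D$ with $u(D)>u(N)-d$ is a *cover*, and it yields the inequality $\bar y(D)\le |D|-1$. We will use the following fact [2, 21, 26]. If $K$ is full-dimensional and $D$ is a minimal cover, then sequential lifting gives a facet-defining inequality

$$\sum_{j\in D}\bar y_j+\sum_{j\notin D}\alpha_j\bar y_j\le |D|-1, \tag{3}$$

in which the $\alpha_j$ are non-negative integers. *Extended* cover inequalities also have the form (3), with $\alpha_j\in\{0,1\}$.

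Complete descriptions of $K$ are known in several special cases [16, 25, 26]; see the survey [12]. Separation is NP-hard for both cover and extended cover inequalities [5, 14]. Thus, knowing that such inequalities describe $K$ does not by itself give an efficient algorithm.

### 2.2 Fixed-charge polytope

A set $C\subseteq N$ with $u(C)>d$ is a *flow cover*, and $u(C)-d$ is its *excess*. Padberg *et al.* [22] introduced the flow cover inequalities, and used them to describe $P$ completely when all capacities are equal. They also gave a way of deriving inequalities for $P$ from inequalities for $K$.

Letchford & Souli [17] associate a restricted knapsack polytope with each flow cover $F$. Up to complementing, it is the face of $K$ on which $y_j=0$ for all $j\notin F$. A supporting inequality $\alpha^Ty\ge\beta$ for this face is turned into a *rotated knapsack inequality* (RKI)

$$x(F)\le d+\delta(\alpha^Ty-\beta),$$

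with $\delta$ as large as possible.

### 2.3 Extended formulations

An *extended formulation* of a polytope is a linear system whose solution set maps affinely onto the polytope. Its *size* is the number of inequalities, and the least possible size is the *extension complexity*.

Dynamic programs give extended formulations [18], and this yields one of pseudo-polynomial size for $P$. For approximate formulations, see [4, 10]. Merging equivalent states of the knapsack dynamic program produces a decision diagram, which can be built in time polynomial in its size [1, 3] but can be exponentially large [13]. Indeed, knapsack polytopes can have extension complexity $2^{\Omega(n/\log n)}$ [8], a bound raised to $2^{\Omega(n)}$ in a recent preprint [27].

We know of two earlier results that connect small coefficients with small formulations. Fiorini *et al.* [6] give a relaxation of $K$, of size $n^{O(p\log n)}$, that implies all valid inequalities $\alpha^Ty\ge\beta$ with $\alpha\in\mathbb Z^n_+$ and $\beta\le p$. Gouveia *et al.* [9] show that, if each facet-defining function of a polytope takes at most $L$ values on the vertices, then there is a semidefinite formulation of size $n^{O(L)}$. Both bounds are exponential in the parameter, and neither applies to $P$ under a hypothesis on $K$ alone.

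For general 0-1 polytopes, small coefficients do not guarantee a compact linear formulation. The matching polytope has facets with 0-1 coefficients, but exponential extension complexity [24].

### 2.4 Universality

Every knapsack polytope, even one defined by real data, can be defined by integers of size $2^{O(n\log n)}$ [20]. General polytopes have no such property. Perles found a polytope with no rational realisation (see [11]), Mnëv [19] proved that realisation spaces of polytopes are universal, and Goodman *et al.* [7] found point configurations that need doubly exponential coordinates. These results rest on von Staudt's encoding of arithmetic by points and lines (see [23]), which we also use.

## 3 Extended Formulations

Subsection 3.1 states the positive result and introduces a parameter that we call the width. Subsection 3.2 bounds the width, Subsection 3.3 builds the formulation, and Subsection 3.4 discusses some consequences.

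### 3.1 Levels and width

The *levels* of a valid inequality $\alpha^Ty\ge\beta$ are the values that $\alpha^Ty$ takes on the vertices of $K$. If the $\alpha_j$ are integers of absolute value at most $\Delta$, there are at most $n\Delta+1$ levels. A valid inequality of the form (3) has at most $n$ levels. In what follows, an equation counts as two inequalities.

**Theorem 1**

*(a) If $K$ is described by $u^Ty\ge d$ together with inequalities that each have at most $L$ levels, then $P$ has an extended formulation of size $O(n^4L)$.*

*(b) If $K$ is described by $m$ inequalities, then $P$ has an extended formulation of size $O(n^3m)$.*

*One can build the formulation, and optimise any linear function over $P$, with a number of arithmetic operations that is polynomial in $n$ and $L$ in case (a), and in $n$ and $m$ in case (b). The description of $K$ is not needed as input.*

We identify sets with their incidence vectors, and call $S$ *sufficient* if $u(S)\ge d$. Fix $A\subseteq N$. A *completion* of $S\subseteq A$ is a set $R\subseteq N\setminus A$ such that $S\cup R$ is sufficient. Put two subsets of $A$ in the same *class* if they have the same completions, and let $w(A)$ be the number of classes. The *width* of the instance is $w=\max_{A\subseteq N}w(A)$.

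For a fixed $A$, at most one class has no completion. Choose representatives $S_1,\dots,S_q$ of the other classes, with $u(S_1)>\dots>u(S_q)$. Thus $w(A)\le q+1$. Let $R_i$ be a completion of $S_i$ of least capacity. Then

$$S_a\cup R_b\ \text{ is sufficient if and only if }\ a\le b. \tag{4}$$

The 'if' part is clear. If $a>b$ and $R_b$ completed $S_a$, then every completion of $S_b$ would complete $S_a$, and the two sets would lie in the same class.

Given a valid inequality $\alpha^Ty\ge\beta$, let $\mu(i)=\min_{a\le i}\alpha(S_a)$. We call $i\in\{1,\dots,q-1\}$ a *drop* of the inequality if $\mu(i+1)<\mu(i)$. The following lemma is a form of the fooling-set argument for the 'greater than' function [15].

**Lemma 1** *A valid inequality with at most $L$ levels has at most $L-1$ drops. If a valid inequality is violated by $S_a\cup R_b$, then it has a drop in $\{b,\dots,a-1\}$.*

**Proof.** By (4), every set $S_a\cup R_q$ is a vertex of $K$. So $\alpha(S_a)$, and therefore $\mu$, takes at most $L$ values. This proves the first claim.

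For the second, (4) gives $a>b$, and it also shows that $S_i\cup R_b$ satisfies the inequality for all $i\le b$. Hence

$$\mu(a)\le\alpha(S_a)<\beta-\alpha(R_b)\le\mu(b). \qquad\square$$

### 3.2 Bounding the width

The polytope $K$ may have exponentially many facets, so it does not help to add up the drops of all of them. The key point is that $n$ inequalities through one vertex already account for a positive fraction, of order $1/n$, of all indices.

**Proposition 1** *Let $C$ be a flow cover of least excess. Suppose that $K$ is described by a linear system in which every inequality that is tight at $C$ has at most $L$ levels. Then $w\le 2n^2L$.*

**Proof.** Let $\lambda>0$ be the excess of $C$, and consider the inequality

$$u^Ty+\lambda\sum_{j\in C}(1-y_j)\ \ge\ d+\lambda. \tag{5}$$

(This is a weakened weight inequality [25].) A sufficient set that contains $C$ has capacity at least $d+\lambda$. For any other sufficient set, the two terms on the left are at least $d$ and $\lambda$, respectively. So (5) is valid for $K$. It is also tight at $C$.

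By linear programming duality, (5) is a non-negative combination of inequalities of the system that are tight at $C$. By Carathéodory's theorem, at most $n$ of them are needed. Call these the *chosen* inequalities. Each has at most $L$ levels, and any point that violates (5) violates one of them.

Now fix $A$, and define the $S_i$ and $R_i$ as above. For $1\le i\le q-2$, we have

$$u(S_i\cup R_{i+1})>u(S_{i+1}\cup R_{i+1})\ge d.$$

So $S_i\cup R_{i+1}$ is a flow cover, and its capacity is at least $d+\lambda$ by the choice of $C$. On the other hand, $u(S_{i+2}\cup R_{i+1})<d$ by (4). Therefore

$$u(S_i)-u(S_{i+2})>\lambda. \tag{6}$$

Take any $b\ge1$ such that $a=b+2n-1$ is at most $q$. Applying (6) $n-1$ times, and then (4), we obtain

$$u(S_a\cup R_b)\le u(S_{b+1}\cup R_b)-(n-1)\lambda<d-(n-1)\lambda.$$

The second term on the left of (5) never exceeds $n\lambda$. Hence $S_a\cup R_b$ violates (5), and so it violates a chosen inequality. By Lemma 1, that inequality has a drop in $\{b,\dots,b+2n-2\}$.

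Thus every block of $2n-1$ consecutive indices in $\{1,\dots,q-1\}$ contains a drop of a chosen inequality. There are at most $n(L-1)$ such drops, so

$$\left\lfloor\frac{q-1}{2n-1}\right\rfloor\le n(L-1).$$

It follows that $q\le(2n-1)nL$, and $w(A)\le q+1\le 2n^2L$. $\square$

When $K$ has few facets, we need no assumption on their levels, because the lifted cover inequalities do all the work.

**Proposition 2** *If $K$ is described by $m$ inequalities, then $w\le m(n-1)+2$.*

**Proof.** Let $N_0=\{j:u_j>u(N)-d\}$. These are the arcs that belong to every sufficient set. In the remaining variables, $K$ is a full-dimensional knapsack polytope with at most $m$ facets.

Fix $A$ and $i<q$, and let $Z=S_{i+1}\cup R_i$. Both $S_{i+1}\cup R_{i+1}$ and $S_i\cup R_i$ contain $N_0$, so $Z$ does too. Since $Z$ is not sufficient, $N\setminus Z$ contains a minimal cover. Lifting this cover in the variables outside $N_0$ gives a facet-defining inequality (3) that is violated by $Z$. By Lemma 1, $i$ is a drop of that inequality.

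Up to scaling, at most $m$ inequalities arise in this way, and each has at most $n-1$ drops. Hence $q-1\le m(n-1)$. $\square$

We illustrate the width with two contrasting instances.

**Example 1:** Let $n=2k$, $u_j=2^n+2^{j-1}$ and $d=k2^n$. All subset sums are distinct, so the usual dynamic program has exponentially many states. Yet a set is sufficient exactly when it has at least $k$ elements, and $w\le k+1$.

Now let $n=2k$, $u=(1,2,\dots,2^{k-1},1,2,\dots,2^{k-1})$ and $d=2^k-1$. If $A$ consists of the first $k$ arcs, its $2^k$ subsets lie in different classes. By Proposition 1, any description of $K$ contains an inequality, other than the knapsack constraint, with at least $2^k/(8k^2)$ levels. $\square$

### 3.3 The formulation

Consider a vertex $(x,y)$ of $P$. We call arc $j$ *closed* if $y_j=0$, *idle* if $y_j=1$ and $x_j=0$, *saturated* if $x_j=u_j$, and *partial* otherwise. The vector $x$ is a vertex of the polytope obtained by fixing $y$. So at most one arc is partial, and if there is one, then (1) is tight.

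The next proof combines two standard devices: a split according to the partial arc (see, e.g., [10]), and flows in a decision diagram [3, 18].

**Proposition 3** *The polytope $P$ has an extended formulation of size $O(n^2w)$. One can build it, and optimise over it, with a number of arithmetic operations that is polynomial in $n$ and $w$.*

**Proof.** Consider the following points, all of which lie in $P$.

- *Type $0$.* The arcs of a set $S$ with $u(S)<d$ are saturated, and all other arcs are closed or idle.
- *Type $p$, for $p\in N$.* The arcs of a set $S\subseteq N\setminus\{p\}$ with $u(S)<d\le u(S)+u_p$ are saturated, we have $x_p=d-u(S)$ and $y_p=1$, and all other arcs are closed or idle.

Every vertex of $P$ is among them. Indeed, if (1) is slack, the vertex has type $0$. If (1) is tight, let $p$ be the partial arc, or any saturated arc if none is partial.

For each type we build a layered digraph. Order the arcs as $j_1,\dots,j_n$, with $j_n=p$ in the case of type $p$. The nodes of layer $i$ are the classes of subsets of $\{j_1,\dots,j_i\}$. We use layers $0,\dots,n$ for type $0$, and layers $0,\dots,n-1$ for type $p$.

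Suppose that layer $i$ is used, where $i\ge1$, and write $j=j_i$. The class of $S$ in layer $i-1$ has three outgoing edges, each labelled with a vector in $(x,y)$-space. Two of them lead to the class of $S$ in layer $i$, and have labels $(0,0)$ and $(0,e_j)$. The third leads to the class of $S\cup\{j\}$. Its label is $(u_je_j,e_j)$ for type $0$, and $(u_j(e_j-e_p),e_j)$ for type $p$. These edges do not depend on the choice of the representative $S$.

Join a common source to layer $0$ of each digraph. The label of this edge is zero for type $0$, and $(de_p,e_p)$ for type $p$. In the last layer for type $0$, join the class with no completion to a common sink. In the last layer for type $p$, do the same for the class whose only completion is $\{p\}$, if it exists. The edges into the sink have label zero.

The label sums along source–sink paths are exactly the points listed above. The unit flows in an acyclic digraph form the convex hull of its source–sink paths. Hence $P$ is a linear image of this flow polytope, which has at most $(n+1)(3nw+2)$ non-negativity constraints. Optimising over $P$ is a longest path problem.

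To find the classes, we use the interval method of [1, 3]. For real $r$, let $I_i(r)$ be the set of all $r'$ such that the subsets of $\{j_{i+1},\dots,j_n\}$ with capacity at least $r'$ are the same as those with capacity at least $r$. This is an interval, and the class of $S$ in layer $i$ corresponds to $I_i(d-u(S))$. Each $I_n(r)$ is either $(-\infty,0]$ or $(0,\infty)$, and

$$I_{i-1}(r)=I_i(r)\cap\big(u_{j_i}+I_i(r-u_{j_i})\big).$$

Evaluate $I_0(d)$ by this recursion, storing the intervals found, and recursing only when $r$ lies in no stored interval of its layer. Each class is then expanded just once. $\square$

**Proof of Theorem 1.** The constraint $u^Ty\ge d$ is not tight at any flow cover. So part (a) follows from Propositions 1 and 3. Part (b) follows from Propositions 2 and 3. $\square$

### 3.4 Special cases and consequences

The bounds on levels in Subsection 3.1 give the following.

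**Corollary 1** *Suppose that $K$ is described by the knapsack constraint, the bounds and a family $\mathcal F$ of inequalities.*

*(a) If $\mathcal F$ consists of cover, extended cover or lifted cover inequalities of the form (3), then $P$ has an extended formulation of size $O(n^5)$.*

*(b) If $\mathcal F$ has integer coefficients of absolute value at most $\Delta$, where $\Delta\ge1$, then $P$ has an extended formulation of size $O(n^5\Delta)$.*

In case (a), and in case (b) with $\Delta$ polynomially bounded, exact separation over $P$ takes polynomial time, by linear programming. In particular, one can cut off any point that violates an RKI, for any flow cover and any initial knapsack inequality. (The cut found need not itself be an RKI.)

Recall that $K$ is a projection of a face of $P$. So is the 'opposite' knapsack polytope $\operatorname{conv}\{y\in\{0,1\}^n:u^Ty\le d\}$, as one sees by setting all of (2) to equality. The bounds in Theorem 1 therefore hold for both of these polytopes. Applying Corollary 1(b) to the facets of $K$ gives the next result.

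**Corollary 2** *If $K$ is full-dimensional and has extension complexity $X$, then it has a facet, not defined by the knapsack constraint, whose coprime integer normal has an entry of absolute value $\Omega(X/n^5)$.*

We remark that one can always take $L=2^n$. So the lower bound in [27] rules out replacing $O(n^4L)$ by $n^{O(1)}L^{o(1)}$ in Theorem 1.

Finally, outflows can be allowed, provided that there are no positive lower bounds on the flows. Let $N$ be partitioned into $N^+$ and $N^-$, with $u(N^+)>d$, and replace (1) by $x(N^+)-x(N^-)\le d$. Then Theorem 1 holds for the resulting single-node flow polytope, provided that $K$ is defined with $d'=d+u(N^-)$ in place of $d$.

To see this, substitute $u_j-x_j$ for $x_j$ when $j\in N^-$, which restores (1) with right-hand side $d'$. The three non-partial states of such an arc become $(u_j,0)$, $(u_j,1)$ and $(0,1)$, and we redirect and relabel its three edges accordingly. If (1) is tight at a vertex with no partial arc, then some arc of $N^+$ is saturated, because $d'>u(N^-)$. That arc can serve as $p$. The rest of the proof is unchanged.

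## 4 Face Lattices

We now return to the polytope defined by (1) and (2), and allow $d$ and the $u_j$ to be positive reals. Subsection 4.1 states the negative result, Subsection 4.2 relates faces of $P$ to point configurations, and Subsection 4.3 completes the proof.

### 4.1 Uniform instances

The *pattern* of a vertex of $P$ records which arcs are closed, idle, saturated and partial. It determines the vertex. Two instances on the same arc set are *equivalent* if their vertices have the same patterns, and the same sets of patterns form faces.

For $1\le k\le n$, call an instance *$k$-uniform* if any $k-1$ capacities sum to less than $d$, and any $k$ capacities sum to more than $d$. In that case,

$$K=\{y\in[0,1]^n:y(N)\ge k\}.$$

The patterns are then those with at most $k-1$ saturated arcs and no partial arc, and those with exactly $k-1$ saturated arcs and one partial arc. Conversely, an instance with these patterns is $k$-uniform. So all $k$-uniform instances on $N$ have the same $K$ and the same patterns. Their faces, however, can be very different.

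**Theorem 2** *Consider a system of $s$ equations in the variables $z_1,\dots,z_r$, each of the form $z_a=1$, $z_a+z_b=z_c$ or $z_az_b=z_c$. Suppose that every variable occurs, and that there is a real solution. Then there is a uniform instance with $O(s^3)$ arcs, including arcs $o,e,\omega,j_1,\dots,j_r$ (not necessarily distinct), with the following property. For every equivalent instance $(u',d')$, the numbers*

$$z_a=\frac{(u'_{j_a}-u'_o)(u'_e-u'_\omega)}{(u'_{j_a}-u'_\omega)(u'_e-u'_o)}\qquad(a=1,\dots,r) \tag{7}$$

*are well defined and solve the system. If the system has a rational solution, the uniform instance can be chosen to have integer data.*

Any system of polynomial equations with integer coefficients can be put in this form by adding variables.

### 4.2 Faces and point configurations

Take a $k$-uniform instance with $k\ge2$, and partition $N$ into sets $M$ and $H$. For $S\subseteq M$ with $|S|=k-1$, and for $h\in H$, let $v(S,h)$ be the vertex in which the arcs of $S$ are saturated, $h$ is partial, and all other arcs are closed.

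For each $h\in H$, let $A_h$ and $E_h$ be disjoint subsets of $M$, with $|A_h|=k-2$ and $|E_h|\ge2$. Define

$$V=\{v(A_h\cup\{j\},h): h\in H,\ j\in E_h\}.$$

**Lemma 2** *The set $V$ is the vertex set of a face of $P$ if and only if there are a vector $g\in\mathbb R^M$ and non-vertical lines $\ell_h$, for $h\in H$, such that the point $(u_j,g_j)$ lies strictly above $\ell_h$ for $j\in A_h$, on $\ell_h$ for $j\in E_h$, and strictly below $\ell_h$ for all other $j\in M$.*

**Proof.** First we show that the vertices $v(S,h)$ form a face $\Phi$. Set (1) to equality. The inequality $y(N)\ge k$ is then valid, and we set it to equality. Next, set (2) to equality for all $j\in M$. The remaining vertices have $k-1$ saturated arcs, a partial arc in $H$, and no idle arc. So $y(H)\ge1$ is now valid, and setting it to equality leaves exactly the vertices $v(S,h)$.

The value of a linear function $c^Tx+f^Ty$ at $v(S,h)$ is

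$$\gamma_h+\sum_{j\in S}(g_j-\theta_hu_j),$$

where $g_j=c_ju_j+f_j$, $\theta_h=c_h$ and $\gamma_h=c_hd+f_h$. These parameters can take arbitrary values. Every $h$ occurs in $V$, and the $\gamma_h$ can be used to equalise the maxima for different $h$. So $V$ forms a face of $\Phi$ if and only if there are $g$ and $\theta$ such that, for each $h$, the $(k-1)$-subsets of $M$ that maximise the sum are exactly the sets $A_h\cup\{j\}$ with $j\in E_h$.

Suppose that this holds, and let $\tau_h$ be the $(k-1)$th largest of the numbers $g_j-\theta_hu_j$. There is more than one maximiser. Hence the arcs lying in all maximisers are those with $g_j-\theta_hu_j>\tau_h$, and the arcs lying in some but not all are those with $g_j-\theta_hu_j=\tau_h$. These two sets are $A_h$ and $E_h$. So the line with slope $\theta_h$ and intercept $\tau_h$ has the stated property. Conversely, lines with the stated property give slopes $\theta_h$ with the required maximisers. $\square$

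Lemma 2 requires every line to have the same number of points above it. This can be arranged for any configuration.

**Proposition 4** *Let $Q$ be a set of $t$ points in the real projective plane, not all collinear. There is a uniform instance with $O(t^3)$ arcs, including one arc for each point of $Q$, with the following property. For every equivalent instance $(u',d')$, there are numbers $g'_j$ such that the points $(u'_j,g'_j)$, for $j\in Q$, have distinct first coordinates and exactly the same collinear triples as $Q$. If $Q$ is rational, the uniform instance can be chosen to have integer data.*

**Proof.** Let $H$ be the set of lines through at least two points of $Q$. After a generic rational projective transformation, all points of $Q$ are finite, and the lines of $H$ are non-vertical and have distinct slopes $\theta_h$. Let $a_h$ be the number of points of $Q$ strictly above $h$.

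Choose a rational $\epsilon>0$ that is smaller than the difference between any two slopes. For a large integer $T$, and for $h\in H$, consider the two points

$$\big(T,\ (\theta_h-\epsilon)T\big)\quad\text{and}\quad\big(-T,\ -(\theta_h+\epsilon)T\big).$$

Neither lies on a line of $H$. The first is above exactly those lines with slope less than $\theta_h$, and the second is above exactly those with slope greater than $\theta_h$. So the pair puts one point above every line except $h$, and none above $h$.

Add $a_h$ copies of this pair for each $h$, and let $M$ index all the points, old and new. Every line of $H$ now has exactly $\sum_h a_h$ points strictly above it. Set $k=2+\sum_h a_h$, and note that $|M|+|H|=O(t^3)$.

Apply an increasing rational affine map to the first coordinates, so that they all lie in $[1,1+1/(2k))$. Let $u_j$ be the first coordinate of point $j\in M$, let $u_h=1$ for $h\in H$, and let $d=k-1/2$. This instance is $k$-uniform. If $Q$ is rational, so are the data, and they can be scaled to integers without changing the faces.

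Let $A_h$ and $E_h$ be the sets of points strictly above $h$ and on $h$, respectively. By Lemma 2, the corresponding set $V$ forms a face. The same patterns form a face in any equivalent instance $(u',d')$. Applying Lemma 2 to that instance, we obtain points $(u'_j,g'_j)$ and non-vertical lines $\ell'_h$ such that point $j$ lies on $\ell'_h$ exactly when $j\in E_h$.

Take distinct $i,j\in Q$. Since $Q$ is not collinear, some line of $H$ contains $i$ but not $j$. So the two new points are distinct. They both lie on $\ell'_h$, where $h$ is the line through $i$ and $j$, and hence their first coordinates differ. A third new point lies on $\ell'_h$ if and only if the corresponding point of $Q$ lies on $h$. $\square$

### 4.3 Encoding equations

It remains to apply von Staudt's construction. We give the details for completeness.

**Proof of Theorem 2.** Let $z^*$ be a solution, rational if possible. Let $Q$ consist of the following points, with coincident points identified:

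- the points $(z,0)$ and $(0,z)$, for $z\in\{0,1,z_1^*,\dots,z_r^*\}$;
- the points at infinity $X$, $Y$ and $W$, with directions $(1,0)$, $(0,1)$ and $(1,-1)$;
- the point $(z_a^*,z_b^*)$, for each equation $z_a+z_b=z_c$;
- the point at infinity with direction $(z_a^*,-1)$, for each equation $z_az_b=z_c$.

Then $|Q|=O(s)$. Apply Proposition 4, and let $o$, $e$, $\omega$ and $j_a$ be the arcs for the points $(0,0)$, $(1,0)$, $X$ and $(z_a^*,0)$.

An equivalent instance yields a copy of $Q$ with the same collinear triples. By a projective transformation, move the copies of $(0,0)$, $(1,0)$, $(0,1)$, $X$ and $Y$ to their original positions. The copy of $W$ is then $W$ itself. The copy of $(z_a^*,0)$ is $(z_a,0)$ for some real $z_a$, and collinearity with $W$ forces the copy of $(0,z_a^*)$ to be $(0,z_a)$.

We check that $z$ solves the system. Equations of the form $z_a=1$ clearly hold.

For an addition, the lines through $X$ and $Y$ force the copy of $(z_a^*,z_b^*)$ to be $(z_a,z_b)$. This point lies on the line through $(z_c,0)$ and $W$, so $z_a+z_b=z_c$.

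For a multiplication, the copy of the extra point lies at infinity, on the line through $(0,1)$ and $(z_a,0)$. So it has direction $(z_a,-1)$. The line through $(0,z_b)$ with this direction contains $(z_c,0)$, so $z_az_b=z_c$.

Finally, $z_a$ is the cross-ratio of the collinear points $(z_a,0)$, $(1,0)$, $(0,0)$ and $X$. Cross-ratios are projectively invariant, and on a non-vertical line they can be computed from first coordinates. Undoing the transformation therefore gives (7). The denominators are non-zero by Proposition 4. $\square$

**Corollary 3**

*(a) There is a uniform instance with real data that is not equivalent to any instance with rational capacities.*

*(b) For infinitely many $n$, there is a uniform instance with $n$ arcs and integer data such that every equivalent instance with integer capacities has a capacity of at least $2^{2^{\Omega(n^{1/3})}}$.*

**Proof.** In both parts, start with the equations $z_1=1$ and $z_1+z_1=z_2$. For (a), add $z_3z_3=z_2$. The value $z_3=\pm\sqrt2$ cannot arise from (7) with rational $u'$.

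For (b), add $z_iz_i=z_{i+1}$ for $i=2,\dots,t+1$. This forces $z_{t+2}=2^{2^t}$, and gives $n=O(t^3)$. If $u'$ is integral, the right-hand side of (7) is at most $(\max_j u'_j)^2$. So $\max_j u'_j\ge 2^{2^{t-1}}$. $\square$

Suppose that we record the signs of all linear forms in $(u,d)$ with coefficients in $\{0,\pm1\}$. This tells us all covers and flow covers, how their excesses compare, and much more. By Cramer's rule, any such list of signs that occurs at all occurs for integer data of size $2^{O(n\log n)}$. Corollary 3(b) therefore shows that this information does not determine which sets of patterns form facets of $P$, even for uniform instances with integer data.

## 5 Concluding Remarks

A description of the knapsack polytope with few inequalities, or with small coefficients, guarantees a compact extended formulation of the fixed-charge polytope. It does not guarantee a simple facial structure. Indeed, the instances in Theorem 2 have width at most $k+1$, and hence extended formulations of size $O(n^2k)$.

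Three questions remain open. The first is whether a compact *extended* formulation of $K$ is enough to guarantee one for $P$. The second concerns Theorem 1(a), which permits one inequality with many levels, namely the knapsack constraint. We do not know whether polynomially many such exceptions can be permitted. The third is whether Theorem 1 has an analogue for single-node flow polytopes with positive lower bounds on the flows.
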